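# Sharp Sample–Round Tradeoffs for Recovering Hidden Permutation Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees $q$ random edges of a uniform permutation $\pi$ of $[N]$, makes $b$ membership queries in $r$ rounds, and must report $\pi^k$ at $m$ distinct points of its choice. Wan, Liu, and Hu found the sharp sample threshold for $r=1$ on a polynomial profile of $(m,b)$. They left open the case $r\ge2$ and a thin boundary where $m-b=o(m)$. We settle both questions for fixed $k$, every $r=r(N)$, and all budgets with $m-b\to\infty$ and $m=o(N)$. The sharp threshold is the solution $q$ of
$$
\frac{q^k}{N^{k-1}}+\frac{bq}{N}-\sum_{i=1}^{k-1}\Bigl(\frac br-\frac{q^i}{N^{i-1}}\Bigr)_+=m-b .
$$
We then treat arbitrary budgets. For all finite parameters, querying the ends of the longest known paths maximizes the expected number $V$ of revealed iterates, and no learner is likely to exceed $V$ by much more than $k\sqrt V+k^2$. This gives a sharp threshold in the list size that allows growing depth. For fixed depth we compute $V$ asymptotically and deduce sharp sample thresholds for linear lists and, away from some exceptional scales, for budgets larger than the list.

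## 1 Introduction

A query at the end of a long known path of a hidden permutation $\pi$ certifies one more value of $\pi^k$. In one round a path can be extended only once, so a one-round learner needs about as many long paths as it has queries. In $r$ rounds it can reuse each path $r$ times. We determine how many passive samples this reuse saves.

Wan, Liu, and Hu [11] introduced the one-round problem. Their main theorem concerns $m=\lfloor N^\gamma\rfloor$ outputs and $b=m-h$ queries, where $h=\lfloor N^\delta\rfloor$ and $0<\delta<\gamma<1$. It gives the sharp sample threshold
$$
\max\{(mN^{k-2})^{1/(k-1)},\ (hN^{k-1})^{1/k}\}. \tag{1.1}
$$
For depth $3$, $\gamma=4/5$, and $\delta=1/5$, this is $N^{9/10}$. With $r=\lfloor N^\rho\rfloor$ rounds and the same total budget, our theorem gives the exponent
$$
\tfrac9{10}-\tfrac\rho2\quad(0\le\rho\le\tfrac15),\qquad 1-\rho\quad(\tfrac15\le\rho\le\tfrac35),\qquad \tfrac25\quad(\rho\ge\tfrac35).
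$$
The last two branches have no counterpart in (1.1). On them, the learner builds its own long paths and pays for them with answers that run into passive edges.

Two difficulties arise. The first is precision: the deficit $h$ can be much smaller than $\sqrt m$, so answers that run into known edges must be counted with the correct constant. We split the number of certificates exactly into a gain and a start-up cost (Lemma 4.3). The law of the gain is the same for all learners, and the cost is forced by the number of rounds (Lemma 4.4).

The second difficulty appears for large budgets, where a typical certificate joins several known paths. We avoid optimizing over the ways of joining them by finding an exactly optimal learner. A coupling then shows that a learner that often beats the optimal mean could be turned into one with a larger mean.

**Contributions.**

1. **Sharp sample–round tradeoff.** Theorem 3.1 gives the threshold for every number of rounds whenever $m-b\to\infty$ and $m=o(N)$. It contains (1.1) and covers the thin boundary left open in [11].
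2. **An optimal learner at every depth.** Theorem 5.1 shows that extending the longest paths is optimal in expectation for all finite parameters. It also gives a nonasymptotic threshold in the list size.
3. **Linear lists and large budgets.** Theorem 5.2 computes the recoverable list size at fixed depth. Theorem 5.4 and Proposition 5.5 give sharp sample thresholds for $m=\Theta(N)$ and for $b>m$, outside exceptional scales.

**Organization.** Section 2 sets up the model and Section 3 states the main theorem, which Section 4 proves. Section 5 handles general parameters. Sections 6 and 7 cover earlier work and remaining questions. Appendix A proves a counting lemma.

## 2 Model and Notation

Write $(n)_j$ for the falling factorial and $x_+=\max(x,0)$. The symbols $o_p$ and $O_p$ denote bounds in probability, and "with high probability" means with probability $1-o(1)$. Implied constants may depend on parameters declared fixed.

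### 2.1 Passive edges, rounds, and list recovery

The permutation $\pi$ of $[N]$ is uniform. The learner first sees $(X_i,\pi(X_i))$ for $q$ i.i.d. uniform points $X_i$ independent of $\pi$. Put $D=\{X_1,\dots,X_q\}$, $d=|D|$, and $P=\pi|_D$.

**Definition 2.1 (Iterate list recovery in $r$ rounds).** On $\mathsf{CompRel}_k^r(N,m,b)$, the learner next submits $r$ batches of queries to $\pi$, of total size at most $b$. Each batch, including its size, may depend on earlier observations and private randomness. The learner succeeds if it outputs $m$ pairs $(x,\pi^k(x))$ with distinct starts $x$.

The case $r=1$ is the task of [11]. We write $M$ for the partial map revealed at the end and put $L=b/r$. We may assume that no point with known image is queried. When $d+b<N$, we may also assume that exactly $b$ queries are made, by padding the last batch.

A sequence $Q$ is a *sharp sample threshold* if, for each fixed $\varepsilon\in(0,1)$, the optimal success probability is $o(1)$ for $q\le(1-\varepsilon)Q$ and $1-o(1)$ for $q\ge(1+\varepsilon)Q$. Since samples can be discarded, it suffices to treat small $\varepsilon$ and the two values $q=\lfloor(1-\varepsilon)Q\rfloor$ and $q=\lceil(1+\varepsilon)Q\rceil$.

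### 2.2 Paths and revealed walks

A partial injection $M$ splits $[N]$ into cycles and $N-|\operatorname{dom}M|$ directed paths. The *size* of a path is its number of points, so an isolated point is a path of size one. A path runs from its *head*, which is outside the image of $M$, to its *tail*, which is outside the domain.

Let $K_a(M)$ be the number of paths of size at least $a$. For a head $v$, let $\ell_M(v)$ be the minimum of $k$ and the size of its path. Let $W(M)$ be the number of $x$ for which $M^k(x)$ is defined. Such an $x$ has a *revealed walk*. The points without one are the last $\ell_M(v)$ points of each path, so
$$
W(M)=N-\sum_{v\text{ head of }M}\ell_M(v). \tag{2.1}
$$

Given the sample points and the private randomness, all permutations extending the revealed map produce the same history. Hence $\pi$ is conditionally uniform among them. If there are $n$ paths, then $\pi$ sends the tail of path $i$ to the head of path $\sigma(i)$, where $\sigma$ is a uniform permutation of $[n]$. We often reveal the answers to a batch one at a time. Each answer is then uniform on the current heads.

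## 3 Main Results

The threshold balances a gain $g$, which counts certificates beyond one per query, against a cost $c$, which counts queries spent on paths that are still too short.

**Theorem 3.1 (Sharp threshold for any number of rounds).** *Assume the following.*

- *The depth $k\ge2$ is fixed, and $r=r(N)\ge1$ is arbitrary.*
- *The integers $0\le b\le m$ satisfy $m=o(N)$ and $h:=m-b\to\infty$.*
- *$Q$ is the unique positive solution of $g(Q)-c(Q)=h$, where*
$$
g(q)=\frac{q^k}{N^{k-1}}+\frac{bq}N,\qquad c(q)=\sum_{i=1}^{k-1}\Bigl(\frac br-\frac{q^i}{N^{i-1}}\Bigr)_+ .
$$

*Fix $\varepsilon\in(0,1)$ and consider $\mathsf{CompRel}_k^r(N,m,b)$.*

- ***Part 1 (Lower bound).*** *If $q\le(1-\varepsilon)Q$, the success probability is $o(1)$, uniformly over $q$ and over all learners.*
- ***Part 2 (Upper bound).*** *If $q\ge(1+\varepsilon)Q$, the learner of Section 4.3 has success probability $1-o(1)$, uniformly over $q$.*

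The function $g-c$ is continuous and strictly increasing. It is at most $0$ at $q=0$ and at least $m$ at $q=(mN^{k-1})^{1/k}$. So $Q$ exists and $Q=o(N)$. Also $Q\to\infty$, because $h\le g(Q)\le2Q$.

**Corollary 3.2 (Explicit scales).** *In Theorem 3.1, put $A=(bN^{k-2}/r)^{1/(k-1)}$ and $B=(hN^{k-1})^{1/k}$. Let $B_*$ be the positive solution of $g(B_*)=h$. If $r$ is bounded, then*
$$
Q=(1+o(1))\max\{A,B_*\}.
$$
*For every $r$, with $hN/0=\infty$,*
$$
Q=\Theta\bigl(\max\{\min(A,\,N/r),\ \min(B,\,hN/b)\}\bigr).
$$

We always have $B_*\le B$, and $B_*\sim B$ when $A=o(B)$. So for $r=1$ on the polynomial profile, the corollary gives (1.1).

In the thin boundary, the two terms of $g$ are comparable. For $k=2$ and $r=1$,
$$
Q\sim\max\Bigl\{b,\ \tfrac12\bigl(\sqrt{b^2+4hN}-b\bigr)\Bigr\}.
$$
For $m=\lfloor N^{3/4}\rfloor$ and $h=\lfloor4m^2/N\rfloor$, Proposition 5.2 of [11] shows that $1.8m$ samples suffice. The threshold there is asymptotic to $\frac{\sqrt{17}-1}{2}m\approx1.562\,m$.

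**Proof architecture.** Guessing is negligible, so success depends on whether $W(M)\ge m$. Every learner satisfies $W(M)\approx b+g(q)-\Delta$, where $\Delta$ is its start-up cost. Reusing slightly more than $b/r$ of the longest passive paths keeps $\Delta$ small enough above the threshold. Below it, a charging argument forces $\Delta$ to be at least about $c(Q)$.

## 4 Proof of the Sharp Sample–Round Tradeoff

### 4.1 Passive counts and guessing

**Lemma 4.1 (Passive counts).** *Fix $k$, condition on $D$, and put $p=d/N$. Then $\mathbb E|Z-\lambda|=O(1+\sqrt\lambda)$ for each of the pairs*
$$
(Z,\lambda)=(W(P),\,Np^k),\qquad (Z,\lambda)=(K_{i+1}(P),\,Np^i(1-p))\quad(0\le i<k).
$$
*Moreover, if $q\to\infty$ and $q=O(N)$, then $d=(1+o_p(1))N(1-e^{-q/N})$.*

*Proof.* The variable $W(P)$ counts the $x$ with $x,\dots,\pi^{k-1}(x)\in D$. The variable $K_{i+1}(P)$ counts those with $x,\dots,\pi^{i-1}(x)\in D$ and $\pi^i(x)\notin D$. Lemma A.1 applies to both.

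The variable $d$ has mean $N(1-(1-1/N)^q)$. It is a sum of negatively correlated indicators, so its variance is at most its mean. ∎

The next lemma plays the role of Lemma 4.6 of [11], with linear dependence on $k$ in place of quadratic.

**Lemma 4.2 (Guessing).** *Given $|D|=d<N-b$, every learner succeeds with probability at most $\mathbb P[W(M)\ge m]+k/(N-d-b)$.*

*Proof.* Condition on the history and the private randomness. Suppose that $W(M)<m$ and that the reported starts are distinct. Take the first reported pair $(x,y)$ whose start has no revealed walk, and let $x$ lie on path $i$ of the $n\ge N-d-b$ paths.

The point $\pi^k(x)$ lies on one of the paths $\sigma(i),\dots,\sigma^k(i)$. A given path first appears in this sequence at step $j\le n$ with probability at most $(n-1)_{j-1}/(n)_j=1/n$, and it cannot first appear later. So $\pi^k(x)=y$ has probability at most $k/n$. ∎

### 4.2 Gain and start-up cost

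In this subsection $d+b<N$ and the learner makes exactly $b$ queries. A head of $P$ is *hit* if it is the answer to a query, and it *survives* otherwise. The survivors are exactly the heads of $M$. Define
$$
\Gamma=\sum_{v\text{ hit}}(\ell_P(v)-1),\qquad \Delta=\sum_{v\text{ survives}}(\ell_M(v)-\ell_P(v)).
$$
All summands are nonnegative.

**Lemma 4.3 (Exact accounting).** *We have $W(M)=W(P)+b+\Gamma-\Delta$. Given $P$, the law of $\Gamma$ does not depend on the learner, and*
$$
\mathbb E[\Gamma\mid P]=\frac{b\,(d-W(P))}{N-d},\qquad \operatorname{Var}(\Gamma\mid P)\le k\,\mathbb E[\Gamma\mid P].
$$

*Proof.* The identity follows by applying (2.1) to $M$ and to $P$, since exactly $b$ heads are hit.

Each answer is uniform on the remaining heads, whichever point is queried. So the hit heads form a uniform $b$-subset of the $N-d$ heads of $P$. The weights $\ell_P(v)-1$ lie in $[0,k]$, and by (2.1) they sum to $d-W(P)$. This gives the mean. The variance bound holds because draws without replacement are negatively correlated. ∎

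*Charge* each query to the head of the path that it ends at the start of its round. A head is *active* from the start of the first round in which it is charged. Let $n_{\rm act}$ be the total number of active heads, and let $n_{\rm hit}$ be the number of them that are hit.

**Lemma 4.4 (Rounds force a start-up cost).** *Every learner satisfies*
$$
\Bigl(1+\frac{k-1}r\Bigr)\Delta\ge\sum_{i=1}^{k-1}\bigl(L-K_{i+1}(P)\bigr)_+-(k-1)n_{\rm hit},
\qquad n_{\rm act}\le K_k(P)+n_{\rm hit}+\Delta .
$$
*Moreover, $\mathbb E[n_{\rm hit}/n_{\rm act}\mid P]\le b/(N-d-b)$, with $0/0=0$.*

*Proof.* Let $s$ be the number of surviving active heads with $\ell_M(v)=k$. A head is charged at most once per round. If it survives, then its path grows in every round in which it is charged. So a survivor with $\ell_M(v)<k$ is charged at most $\ell_M(v)-\ell_P(v)$ times. Counting all charges gives
$$
b\le r(s+n_{\rm hit})+\Delta .
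$$
Among those $s$ heads, at most $K_{i+1}(P)$ have $\ell_P(v)>i$. Since $k-\ell_P(v)=\sum_{i=1}^{k-1}\mathbf 1\{\ell_P(v)\le i\}$, we get
$$
\Delta\ge\sum_{i=1}^{k-1}(s-K_{i+1}(P))_+ .
$$
Substituting $s\ge L-n_{\rm hit}-\Delta/r$ proves the first inequality. The second holds because each surviving active head with $\ell_P(v)<k$ contributes at least one to $\Delta$.

Let $a_j\le n_{\rm act}$ be the number of heads activated before the $j$th answer is revealed. Let $I_j$ indicate that this answer is an active head. Given the past, $I_j=1$ has probability at most $a_j/(N-d-b)$. A head cannot become active after it is hit, so
$$
n_{\rm hit}/n_{\rm act}\le\sum_{j=1}^b I_j/a_j .
$$
Taking expectations finishes the proof. ∎

For the rest of the section, assume the hypotheses of Theorem 3.1 and put
$$
\Lambda=g(Q)=h+c(Q)\to\infty .
$$
Let $q=\Theta(Q)$ and $x_i=q^i/N^{i-1}$. Then $g(q)=O(\Lambda)$. Lemma 4.1 gives $d=(1+o_p(1))q$, $W(P)=x_k+o_p(\Lambda)$, and $W(P)=o_p(q)$. Lemma 4.3 and Chebyshev's inequality then give $\Gamma=bq/N+o_p(\Lambda)$. Hence, uniformly over learners,
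$$
K_{i+1}(P)=x_i+o_p(x_i+\Lambda),\qquad W(M)=b+g(q)-\Delta+o_p(\Lambda). \tag{4.1}
$$

### 4.3 Proof of the sharp upper bound

*Proof of Theorem 3.1, Part 2.* Take $q=\lceil(1+\varepsilon)Q\rceil$, $\eta=\varepsilon/2$, and $J=\lceil(1+\eta)\lceil L\rceil\rceil$. The learner proceeds as follows.

1. Mark the heads of $J$ longest paths of $P$.
2. In each round, query $\lceil L\rceil$ tails, or the remaining budget if that is smaller. Use paths with marked heads as far as possible.
3. Output $m$ revealed walks if there are that many.

If $b=0$, then $\Delta=0$. Otherwise the expected number of marked heads that are hit is $Jb/(N-d)=o(J)$, while $J-\lceil L\rceil\ge\eta J/(1+\eta)$. By Markov's inequality, with high probability at least $\lceil L\rceil$ marked heads survive.

On that event only marked heads are charged. The path of a surviving uncharged head never changes, so
$$
\Delta\le\sum_{v\text{ marked}}(k-\ell_P(v))=\sum_{i=1}^{k-1}(J-K_{i+1}(P))_+ .
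$$
We have $J=(1+\eta)L+O(1)$, and (4.1) gives $K_{i+1}(P)\ge(1+\eta)Q^i/N^{i-1}-o_p(\Lambda)$. Therefore $\Delta\le(1+\eta)c(Q)+o_p(\Lambda)$.

Since $g(q)\ge(1+\varepsilon)\Lambda$ and $c(Q)\le\Lambda$, (4.1) yields
$$
W(M)\ge b+(1+\varepsilon)\Lambda-(1+\eta)c(Q)-o_p(\Lambda)\ge m+\eta\Lambda-o_p(\Lambda).
$$
So the learner succeeds with high probability. ∎

### 4.4 Proof of the sharp lower bound and the explicit scales

*Proof of Theorem 3.1, Part 1.* Take $q=\lfloor(1-\varepsilon)Q\rfloor$ and any sequence of learners. We claim that
$$
\Delta\ge c(Q)-o_p(\Lambda). \tag{4.2}
$$
It suffices to prove this along a further subsequence of any given subsequence. The claim is trivial when $c(Q)=0$. So assume that $c(Q)>0$ and that $r$ is either constant or tends to infinity.

Since $c(Q)>0$ and $Q<N$, we have $Q^{k-1}/N^{k-2}<L$. Hence $x_{k-1}\le(1-\varepsilon)L$, which gives
$$
c(q)\ge\varepsilon L,\qquad K_k(P)=O_p(L+\Lambda).
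$$
Lemma 4.4 shows that $n_{\rm hit}/n_{\rm act}=o_p(1)$. Its second inequality then gives $n_{\rm hit}=o_p(L+\Lambda+\Delta)$.

By (4.1), $\sum_i(L-K_{i+1}(P))_+\ge c(q)-o_p(L+\Lambda)$, because only indices with $x_i<L$ contribute to $c(q)$. Insert these estimates into the first inequality of Lemma 4.4, and use $L\le c(q)/\varepsilon$. The result is
$$
\Delta\ge(1-o_p(1))\frac r{r+k-1}\,c(q)-o_p(\Lambda). \tag{4.3}
$$

If $r\to\infty$, then (4.2) follows from $c(q)\ge c(Q)$ and $c(Q)\le\Lambda$. If $r$ is constant, then
$$
c(Q)\le g(Q)\le(L+b)Q/N=o(L), \tag{4.4}
$$
whereas the main term of (4.3) is at least $(1-o_p(1))\varepsilon L/k$. So (4.2) holds in this case too.

Finally, $g(q)\le(1-\varepsilon)\Lambda$. By (4.1) and (4.2),
$$
W(M)\le b+(1-\varepsilon)\Lambda-c(Q)+o_p(\Lambda)=m-\varepsilon\Lambda+o_p(\Lambda).
$$
Lemma 4.2 completes the proof. ∎

*Proof of Corollary 3.2.* Since $g(Q)\ge h$, we have $Q\ge B_*\ge\frac12\min(B,hN/b)$. If $c(Q)=0$, then $Q=B_*\ge A$. If $c(Q)>0$ and $r$ is bounded, then $Q<A$, and (4.4) forces $Q\sim A$. This proves the first formula.

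If $Q<\frac14\min(A,N/r)$, then $c(Q)\ge3L/4$ and $g(Q)\le L/2$, which contradicts $h>0$. This proves the lower bound in the second formula.

For the upper bound, let $q=o(N)$ be $2k$ times the stated maximum. Then $g(q)\ge2h$. Either $q\ge A$ and $c(q)=0$, or $q\ge2kN/r$ and $g(q)\ge2kL\ge2c(q)$. In both cases $g(q)-c(q)\ge h$, so $Q\le q$. ∎

## 5 Arbitrary Budgets, Linear Lists, and Growing Depth

### 5.1 An optimal learner and the list threshold

A learner is *longest-first* if each of its batches consists of the tails of some number of the longest current paths. A *schedule* is a prescribed sequence $(b_1,\dots,b_r)$ of batch sizes.

**Theorem 5.1 (Optimal learner and list threshold).** *Assume the following.*

- *The integers $k\ge2$, $r\ge1$, and $d,b\ge0$ satisfy $d+b<N$.*
- *All probabilities are conditional on $|D|=d$.*
- *$V$ is the maximum of $\mathbb E\,W(M)$ over learners with $b$ queries in $r$ rounds.*

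*Then the following hold.*

- ***Part 1 (Optimality).*** *A longest-first learner attains $V$.*
- ***Part 2 (Upper tail).*** *For every learner and every real $m>V$,*
$$
\mathbb P[W(M)\ge m]\le\exp\Bigl(-\frac{(m-V)^2}{4k^2m}\Bigr).
$$
- ***Part 3 (Concentration).*** *A learner attaining $V$ has $\mathbb E|W(M)-V|\le6k\sqrt V+16k^2$.*

*All three parts also hold within the class of learners with a given schedule, with $V$ the maximum over that class.*

Combined with Lemma 4.2, this gives a sharp threshold in the list size whenever $k^2=o(V)$ and $k=o(N-d-b)$. The optimal success probability tends to $1$ if $(m-V)/(k\sqrt V)\to-\infty$ and to $0$ if $(m-V)/(k\sqrt V)\to+\infty$.

*Proof.* By relabeling, we may fix $D$. Regard it as a batch asked in round $0$, and reveal all answers one at a time.

The *code* of the answer to a query $u$ is the tail of the current path with head $\pi(u)$. Given the queries, codes and answers determine each other. A code is uniform on the set $H$ of points whose images are still unknown, including $u$. This set depends only on which points have been queried. The code $u$ closes a cycle. A code $v\ne u$ joins two paths into one with tail $v$.

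**Part 1.** Record the path sizes as a vector $x\in\mathbb R^H$ indexed by tails. A query $u$ with code $v$ deletes coordinate $u$, and adds $x_u$ to $x_v$ if $v\ne u$. So a batch $U$ acts by a random linear map $R_U$ with nonnegative entries.

In terms of the uniform permutation $\sigma$ of $H$, this map sends $x_u$, for $u\in U$, to the first of $\sigma(u),\sigma^2(u),\dots$ outside $U$. It discards $x_u$ if there is none. Hence its law depends neither on $x$ nor on the order in which $U$ is processed.

By (2.1), the least expected value of $N-W(M)$ with $t$ rounds and $s$ queries left is given by
$$
f_{0,s}(x)=\sum_i\min(x_i,k),\qquad f_{t,s}(x)=\min_{|U|\le s}\mathbb E\,f_{t-1,s-|U|}(R_Ux).
$$
For a schedule, the minimum is over sets of the prescribed size. Use these formulas for all real $x$. By induction, each $f_{t,s}$ is symmetric, concave, and nondecreasing in every coordinate.

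It therefore suffices to prove an exchange inequality. Let $f$ have these three properties. Let $j\in U$, $i\notin U$, and $x_i\ge x_j$, and let $U'$ be $U$ with $j$ replaced by $i$. We show that
$$
\mathbb Ef(R_{U'}x)\le\mathbb Ef(R_Ux).
$$

Process $U\setminus\{j\}$ first. Coordinates $i$ and $j$ become $y_i=x_i+\alpha$ and $y_j=x_j+\alpha'$. Condition on the other coordinates and on the unordered pair $\{\alpha,\alpha'\}$. By symmetry, its two orderings are equally likely. Couple the code of the last query, which is $j$ for $U$ and $i$ for $U'$, in three cases.

- *Each has the other as its code.* The two resulting vectors agree up to relabeling.
- *Each has itself as its code.* Then $U'$ keeps $y_j$ and $U$ keeps $y_i$. After averaging over the two orderings, monotonicity gives the inequality.
- *Both have the same third code, whose coordinate is $z\ge0$.* Then $U'$ leaves the pair $(z+y_i,y_j)$ and $U$ leaves $(z+y_j,y_i)$. On pairs with this common sum, $f$ is an even concave function $\chi$ of their difference. Put $e=|\alpha-\alpha'|$, $\delta=x_i-x_j\ge0$, and $\psi(s)=\frac12(\chi(s+e)+\chi(s-e))$. The averaged values are $\psi(z+\delta)$ for $U'$ and $\psi(z-\delta)$ for $U$. Since $\psi$ is even and concave and $|z-\delta|\le z+\delta$, the first is at most the second.

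Repeated exchanges turn an optimal batch into a longest-first batch of the same size.

**Part 2.** We adapt Marton's sequential coupling [8]. Fix the learner's randomness, including the order and multiplicities of the sample points. Suppose that $\theta=\mathbb P[W(M)\ge m]>0$. Let $\nu$ be the law of the code sequence conditioned on this event. Pad the sequence to a fixed length with dummy steps that have one possible code.

We build a second learner, which runs the first on simulated codes $Y_1,Y_2,\dots$, starting in round $0$, and makes the same queries. At step $j$ its real code $\xi_j$ has the uniform law $\lambda_j$ on $H$. The set $H$ is the same in the real and simulated runs.

Let $\nu_j$ be the conditional law under $\nu$ of the next code given $Y_{<j}$. The second learner sets $Y_j=\xi_j$ with probability $\min(1,\nu_j(\xi_j)/\lambda_j(\xi_j))$. Otherwise it draws $Y_j$ with probabilities proportional to $(\nu_j-\lambda_j)_+$.

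Then $Y$ has law $\nu$. Each batch depends only on codes from earlier rounds, so the second learner belongs to the same class as the first. The law of $(\xi_j,Y_j)$ depends on the past only through $Y_{<j}$. Therefore
$$
\rho_j:=\mathbb P[\xi_j\ne Y_j\mid Y]=\bigl(1-\lambda_j(Y_j)/\nu_j(Y_j)\bigr)_+ .
$$

The function $s\log s-s+1$ is nonnegative. For $s\ge1$ it equals $\int_1^s\frac{s-t}t\,dt\ge(s-1)^2/(2s)$. Apply this with $s=\nu_j/\lambda_j$, sum against $\lambda_j$, and use the chain rule for relative entropy:
$$
\mathbb E\sum_j\rho_j^2\le2\,\mathbb E\sum_j\mathrm{KL}(\nu_j\|\lambda_j)=2\log(1/\theta). \tag{5.1}
$$

To compare the two runs, form for each the graph that joins every query to its code. Its components are those of the revealed map. Paths give trees, and cycles give trees with one loop. Thus $W=\sum_Cw(C)$, where $w(C)=|C|$ if the component $C$ has a loop and $w(C)=(|C|-k)_+$ otherwise. Adding edges never decreases this sum.

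Deleting $a$ edges from a component $C$ creates at most $a$ additional loop-free pieces. It therefore decreases the sum by at most $\min(ak,w(C))\le a\min(k,w(C))$. Put $c_j=\min(k,w(C))$, where $C$ is the simulated component containing edge $j$, and put $c_j=0$ for dummy steps. The real graph contains every simulated edge with $\xi_j=Y_j$, so
$$
W_{\rm real}\ge W_{\rm sim}-\sum_jc_j\mathbf 1\{\xi_j\ne Y_j\}.
$$
A component has at most $|C|\le w(C)+k$ edges, and $(w+k)\min(k,w)^2\le2k^2w$. Hence $\sum_jc_j^2\le2k^2W_{\rm sim}$.

Put $\bar w=\mathbb EW_{\rm sim}\ge m$. The $c_j$ are functions of $Y$, so Cauchy–Schwarz and (5.1) give
$$
V\ge\mathbb EW_{\rm real}\ge\bar w-\mathbb E\sum_jc_j\rho_j\ge\bar w-2k\sqrt{\bar w\log(1/\theta)} .
$$
Part 2 follows because $(w-V)^2/w$ is increasing for $w>V$.

**Part 3.** Since $\mathbb EW=V$, Part 2 gives
$$
\mathbb E|W-V|=2\,\mathbb E(W-V)_+\le2\int_0^\infty e^{-t^2/(4k^2(V+t))}\,dt\le2k\sqrt{2\pi V}+16k^2 .
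$$
In the last step, bound $V+t$ by $2V$ for $t\le V$ and by $2t$ for $t>V$. ∎

### 5.2 The recoverable list size at fixed depth

Let $p,\beta_1,\dots,\beta_r\ge0$ have sum less than one, and put $n_t=1-p-\beta_1-\dots-\beta_t$. Define power series by
$$
T_0(z)=\frac{1-p}{1-pz},\qquad T_t(z)=\frac{n_t\,T_{t-1}(z)}{n_t+(1-z)S_t(z)}, \tag{5.2}
$$
where $S_t$ is obtained from $T_{t-1}$ by replacing each coefficient by its minimum with $\beta_t$. Let $\varphi(p,\beta_1,\dots,\beta_r)$ be one minus the sum of the first $k$ coefficients of $T_r$. Set
$$
\Phi_r(p,\beta)=\max_{\beta_1+\dots+\beta_r=\beta}\varphi(p,\beta_1,\dots,\beta_r),\qquad \Phi_\infty(p,\beta)=p^k+\beta\sum_{i=0}^{k-1}p^i .
$$

**Theorem 5.2 (Asymptotic list size).** *Assume the following.*

- *$k\ge2$ and $\eta>0$ are fixed, and $d+b\le(1-\eta)N$.*
- *Either $r$ is fixed and $\Phi=\Phi_r$, or $r\to\infty$ and $\Phi=\Phi_\infty$.*
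- *$N\Phi(d/N,b/N)\to\infty$.*

*Then $V=(1+o(1))\,N\Phi(d/N,b/N)$.*

Since $\Phi$ may tend to zero, we first rewrite (5.2) in a form that controls relative errors. A *box* with sides $l_1,\dots,l_k$ is the set $\prod_i(0,l_i]$. Let $\tau_1\ge\dots\ge\tau_k\ge0$, $0\le s<\tau_1$, and $1\le a\le k$. For each composition $a=a_1+\dots+a_j$ into positive parts, take the box with the $k$ sides
$$
\min(s,\tau_{a_1}),\ \dots,\ \min(s,\tau_{a_{j-1}}),\ \tau_{a_j},\ \tau_1,\ \dots,\ \tau_1 .
$$
Let $\mathcal A_a(\tau,s)$ be the union of these boxes, and put $F_a=\operatorname{vol}(\mathcal A_a)/\tau_1^k$.

Write $x(u)=|\{i:u\le\tau_i\}|$. A point of $(0,\tau_1]^k$ lies in $\mathcal A_a$ exactly when
$$
u_1,\dots,u_{j-1}\le s\quad\text{and}\quad x(u_1)+\dots+x(u_j)\ge a\qquad\text{for some }j\le k. \tag{5.3}
$$
Indeed, points of the boxes satisfy (5.3), and the least $j$ in (5.3) gives a box containing the point. In particular $1=F_1\ge\dots\ge F_k$. The *one-round map* sends $(\tau,w,s)$ to
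$$
\tau'_a=(\tau_1-s)F_a,\qquad w'=w+\sum_{a=1}^k\min(s,\tau_a)F_{k+1-a}. \tag{5.4}
$$

**Lemma 5.3 (One-round map).**

1. *Start from $\tau_a=(1-p)p^{a-1}$ and $w=p^k$, and apply (5.4) with $s=\beta_1,\dots,\beta_r$ in turn. The final value of $w$ is $\varphi(p,\beta_1,\dots,\beta_r)$.*
2. *On bounded inputs with $\tau_1-s$ bounded away from zero, (5.4) is Lipschitz. Changing each input by a factor $1+O(\delta)$, for small $\delta$, changes each output by a factor $1+O(\delta)$. For fixed $k$ and $r$, both properties also hold for $\varphi$, $\Phi_r$, and $\Phi_\infty$ when $p+\beta$ is bounded away from one.*

*Proof.* Put $y_a=\min(s,\tau_a)$. Condition (5.3) depends only on the first $a$ coordinates. Splitting according to $x(u_1)$ gives
$$
\tau_1F_a=\tau_a+\sum_{i<a}(y_i-y_{i+1})F_{a-i}.
$$
Let $T,T',S,F$ be the polynomials whose coefficients at $z^{a-1}$ are $\tau_a,\tau'_a,y_a,F_a$. Since $y_1=s$, the last identity says that
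$$
T\equiv(\tau_1-s+(1-z)S)F\pmod{z^k}.
$$
So $T'=(\tau_1-s)F$ agrees with (5.2) modulo $z^k$. Also $T-T'\equiv(1-z)SF$, whose first $k$ coefficients sum to $[z^{k-1}]SF=w'-w$. Thus $w+\sum_a\tau_a=1$ is preserved, which proves the first assertion.

The volume of $\mathcal A_a$ is Lipschitz on bounded sets, nondecreasing in each input, and homogeneous of degree $k$. This gives both properties of (5.4). They pass to $\varphi$ by composition, and to $\Phi_r$ by rescaling the $\beta_t$. They hold for $\Phi_\infty$ because it is a polynomial with positive coefficients. ∎

*Proof of Theorem 5.2.* Put $p=d/N$ and $\Lambda=N\Phi(p,b/N)$. Suppose first that $r$ is fixed.

*Step 1: one longest-first round.* Number the $n=K_1$ current paths by decreasing size, and query the first $s$. Path $i$ has size at least $a$ exactly when $i\le K_a$. Write $K=(K_1,\dots,K_k)$.

The points following the tail of path $i$ run through the paths $\sigma(i),\sigma^2(i),\dots$. The first of them outside the new domain is the tail of the first unqueried path in this sequence. By (5.3), the first $a-1$ of these points lie in the new domain exactly when
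$$
(\sigma(i),\dots,\sigma^k(i))\in\mathcal A_a(K,s).
$$
All sides of the boxes are integers, so this set contains $n^kF_a(K,s)$ lattice points.

The new heads are the images of the unqueried tails. So the new value of $K_a$ counts the $i>s$ that satisfy the displayed condition.

Next consider a newly revealed walk whose first newly queried point is its $a$th point. That point is the tail of a path $i\le\min(s,K_a)$, and the next $k-a$ points lie in the new domain. Conversely, each such $i$ gives exactly one such walk.

By Lemma A.1, each of these counts has conditional mean absolute deviation $O(1+\sqrt\lambda)$ from the corresponding term $\lambda$ of (5.4), evaluated at $(K,s)$.

*Step 2: a given schedule.* Let the schedule $(b_t)$ satisfy $d+\sum_tb_t\le(1-\eta/2)N$. Run (5.4) with $\beta_t=b_t/N$. We claim that after each round the longest-first learner has
$$
K_a=N\tau_a+o_p(N\tau_a+\Lambda),\qquad W=Nw+o_p(Nw+\Lambda).
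$$
Lemma 4.1 gives this initially, and $K_1=N\tau_1$ holds exactly throughout. Each error is a relative error $o_p(1)$ followed by an additive error $o_p(\Lambda)$. The map (5.4) is homogeneous of degree one, so by Lemma 5.3 it preserves errors of this form. Step 1 adds only errors $O_p(1+\sqrt\lambda)=o_p(\lambda+\Lambda)$. This proves the claim.

By Parts 1 and 3 of Theorem 5.1, the optimal mean for this schedule is therefore $N\varphi+o(N\varphi+\Lambda)$.

*Step 3: adaptive batch sizes.* Take $(\beta_t)$ attaining $\Phi_r$, and put $b_t=\lfloor N\beta_t\rfloor$. Rounding changes $N\varphi$ by $O(1)$, so $V\ge(1-o(1))\Lambda$.

For the converse we may assume $b\ge1$, as there is only one schedule when $b=0$. Fix a small $\delta>0$ and an optimal learner that makes exactly $b$ queries. Round its batch sizes up to multiples of $\lceil\delta b\rceil$. At most $(2+1/\delta)^r$ schedules arise, each with total between $b$ and $(1+r\delta)b$. Rescaling such a schedule to total $b$, Lemma 5.3 and Step 2 show that its optimal mean is at most $(1+O(\delta))\Lambda$.

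For each of these schedules, consider the learner that imitates the optimal one for as long as the batches fit. It skips points already known and fills each batch with arbitrary new points. On every run, one of these learners reveals everything that the optimal learner does.

Part 2 of Theorem 5.1 and a union bound now give $W(M)\le(1+O(\delta))\Lambda$ with high probability for the optimal learner. By Part 3, $V\le(1+O(\delta))\Lambda$. Let $\delta\to0$.

*Step 4: the case $r\to\infty$.* Lemmas 4.1 and 4.3 give $\mathbb EW(M)=\Lambda-\mathbb E\Delta+o(\Lambda)$, uniformly over learners that make $b$ queries. Always $\Delta\ge0$.

Now use batches of size $\lceil L\rceil$ until the budget runs out, preferring paths whose heads are already active. At most $\lceil L\rceil$ active heads are unhit at any time, so $\Delta\le(k-1)\lceil L\rceil$. This is $o(\Lambda)$ because $\Lambda\ge b$ and $\Lambda\to\infty$. ∎

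### 5.3 Sample thresholds for linear lists and large budgets

A sharp threshold in $m$ gives one in $q$ wherever $\Phi$ responds to a change in $p$.

**Theorem 5.4 (Linear lists and large budgets).** *Assume the following.*

- *$k\ge2$ and $\eta>0$ are fixed, and $r$ and $\Phi$ are as in Theorem 5.2.*
- *$m\to\infty$, and both $\mu=m/N$ and $\beta=b/N$ are at most $1-\eta$.*
- *Queries alone fall short, in the sense that $\Phi(0,\beta)\le(1-\eta)\mu$.*
- *Either (a) $\mu\ge\eta$, or (b) $\mu\to0$ and, for every integer $j\ge1$, the ratio $\beta^j/\mu$ tends to $0$ or to $\infty$.*

*Let $p_*$ be the least solution of $\Phi(p_*,\beta)=\mu$. Then $Q_*=-N\log(1-p_*)$ is a sharp sample threshold.*

For example, at depth $2$,
$$
\Phi_1(p,\beta)=\begin{cases}p^2+\beta(1+p),&\beta\le p(1-p),\\ p+\beta^2/(1-p),&\beta\ge p(1-p).\end{cases}
$$
At depth $3$, we have $\Phi_1\sim\beta^3+2\beta p$ when $p\ll\beta\ll1$. So the one-round threshold is asymptotic to $mN/(2b)$ when $b^3/N^2\ll m\ll b^2/N$.

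*Proof.* We have $\Phi(p,\beta)\ge1-k(1-p-\beta)$. For finite $r$ this follows from $\sum_a\tau_a\le k\tau_1$, and for $\Phi_\infty$ it follows from the formula. By continuity $p_*$ exists, and $1-p_*-\beta\ge\eta/k$. The Lipschitz property gives $p_*=\Omega(\mu)$, so $Q_*\to\infty$.

Fix a small $\varepsilon$ and put $p_\pm=1-(1-p_*)^{1\pm\varepsilon}=(1\pm\Theta(\varepsilon))p_*$. By Lemma 4.1, taking $(1\pm\varepsilon)Q_*$ samples gives $d=(1+o_p(1))Np_\pm$.

Let $(p,p')$ be either $(p_-,p_*)$ or $(p_*,p_+)$. Lemma 5.3 gives $\Phi(p,\beta)=\Theta(\mu)$. In view of Theorems 5.1 and 5.2 and Lemmas 4.2 and 5.3, it suffices to prove
$$
\liminf\ \Phi(p',\beta)/\Phi(p,\beta)>1. \tag{5.5}
$$

*Case (a).* Put $d=\lfloor pN\rfloor$ and $d'=\lfloor p'N\rfloor$, so that $d'-d=\Omega(N)$. A learner with $d'$ passive points can set aside a uniformly chosen $d'-d$ of them and run an optimal learner on the rest. Given the rest, the points set aside are uniform in its complement and independent of $\pi$ and of that run.

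Each walk left unrevealed lacks at most $k$ edges. So the points set aside complete it with probability bounded away from zero. There are at least $N-d-b=\Omega(N)$ such walks. Hence $V$ increases by $\Omega(N)$ from $d$ to $d'$, and Theorem 5.2 gives (5.5).

*Case (b).* Since $\Phi(p_*,\beta)\ge p_*^k$ and $\Phi(0,\beta)\ge\beta^k$, all of $p,p',\beta$ tend to zero. It suffices to prove (5.5) along a further subsequence of any given subsequence. We may thus assume that all ratios considered below converge in $[0,\infty]$.

Let $r$ be fixed. The *base run* of (5.4) uses $p$ and a choice of $(\beta_t)$ attaining $\Phi_r(p,\beta)$. The *raised run* uses $p'$, doubles each $\beta_t$ that is $o(\beta)$, and keeps the others. Its total budget is $(1+o(1))\beta$, so its final value is at most $(1+o(1))\Phi_r(p',\beta)$.

In both runs, $\tau_1$ and $\tau_1-s$ are always $1-o(1)$. Up to such factors, every quantity is built from the inputs by sums, products, minima, and volumes of unions of boxes. These operations are monotone and homogeneous. So each quantity $Z$ of the base run has raised value $Z'\ge(1-o(1))Z$.

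Call $Z$ *flat* if $Z=\Theta(\beta^j)$ for some integer $j\ge0$. Call it *growing* if eventually $Z'\ge(1+\kappa)Z$ for a fixed $\kappa>0$. This includes the case $Z=0$. We claim that every quantity is flat or growing. This is true of the inputs, and each operation preserves it.

- A product is growing if one factor is. Otherwise all factors are flat, and so is the product.
- A sum inherits the property of its largest term.
- If a minimum is not flat, each argument comparable to it is not flat, hence growing. Any other argument is of larger order. So the minimum is growing.
- For a union of boxes with positive volume, let $\mathcal B$ be a box of largest volume. If all its sides are flat, then so is the volume of the union.

It remains to treat a union in which some side $l$ of $\mathcal B$, say in direction $i$, is not flat. Dilate the raised boxes by a common factor $1+o(1)$ so that each contains its original. Project along direction $i$. Since $\mathcal B$ is largest, a box whose $i$th side is of larger order than $l$ has a projection of measure $o(\operatorname{vol}\mathcal B/l)$.

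So over a $1-o(1)$ fraction of the projection of $\mathcal B$, the fiber of the union is the $i$th side of a box and has length $\Theta(l)$. Such a side is not flat, so it is growing. The union therefore gains volume $\Omega(\operatorname{vol}\mathcal B)$. There are boundedly many boxes, so its volume is growing. This proves the claim.

The final value of the base run is $\Theta(\mu)$, which is not flat by hypothesis. It is therefore growing, and (5.5) follows. For $\Phi_\infty$, the same argument applies using only sums and products. ∎

Condition (b) excludes budgets proportional to the list. For these, the threshold has a closed form.

**Proposition 5.5 (Proportional budgets).** *Fix $k\ge2$ and $r\ge1$. Let $m\to\infty$, $m=o(N)$, and $rm/b\to x\in(0,r)\setminus\mathbb Z$. Put $j=\lfloor x\rfloor$ and $i=k-r+j$. If $i\ge1$, then*
$$
\bigl((m-jb/r)\,N^{i-1}\bigr)^{1/i}
$$
*is a sharp sample threshold. If $i\le0$, some learner succeeds with high probability without samples.*

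*Proof.* Let $i\ge1$, and let $q$ be asymptotic to $\theta$ times the stated value, for a fixed $\theta>0$. Note that $i\le k-1$ and $K_{k+1}(P)\le W(P)$. Lemma 4.1 gives
$$
K_{i+1}(P)=(\theta^i(x-j)+o_p(1))L,\qquad K_{i+2}(P)+W(P)=o_p(L),
$$
and $K_i(P)\ge L$ with high probability.

Call an answer a *collision* if it lies in $D$ or in a batch submitted so far, including the current one. Each answer is a collision with probability at most $(q+b)/(N-q-b)=o(1)$. So there are $o_p(L)$ collisions, and deleting their edges lowers $W(M)$ by $o_p(L)$.

After this deletion, each path consists of a passive path followed by $t\le r$ query edges from distinct rounds. If the passive path has size at most $i$, the result carries at most $(t-r+j)_+\le jt/r$ walks. If it has size $i+1$, the bound increases by one. Longer passive paths and passive cycles contribute at most $W(P)+rK_{i+2}(P)$ in total. Hence every learner has
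$$
W(M)\le jL+K_{i+1}(P)+o_p(L).
$$

Conversely, extend the $\lfloor L\rfloor$ longest passive paths in every round, abandoning a path after a collision. This gives
$$
W(M)\ge jL+\min(L,K_{i+1}(P))-o_p(L).
$$
Since $m\sim xL$ and $0<x-j<1$, these bounds and Lemma 4.2 place the threshold at $\theta=1$.

If $i\le0$, start the same learner from isolated points. It reveals $(r-k+1-o_p(1))L$ walks or more, and $r-k+1\ge j+1>x$. ∎

## 6 Related Work and Model Boundary

**One-round iterate recovery.** The closest work is that of Wan, Liu, and Hu [11]. The model, the reduction of success to counting revealed walks, and the observation that collisions supply extra certificates are theirs. Lemma A.1 extends their second-moment calculation. Besides (1.1), they obtain the one-round threshold for sublinear lists with $b=O(m)$ when $b\ge m$ or $m-b=\Omega(m)$. This includes the case $r=1$ of Proposition 5.5. We know of no later result on their problem.

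| Regime | Wan, Liu, and Hu [11] | This paper |
|---|---|---|
| Polynomial profile, $r=1$ | sharp sample threshold | special case of Theorem 3.1 |
| Thin boundary, $m-b\to\infty$ | one counterexample to (1.1) | sharp sample threshold |
| $r\ge2$, $m-b\to\infty$, $m=o(N)$ | open | sharp sample threshold for every $r(N)$ |
| $b\gg m$ | sufficient condition without samples | list threshold; sample threshold as in Theorem 5.4 |
| $m=\Theta(N)$ | open | list threshold; sample threshold as in Theorem 5.4 |
| $k\to\infty$ | open | optimal learner; list threshold if $k^2=o(V)$ and $k=o(N-d-b)$ |

**Pointer chasing and round complexity.** Round hierarchies for following one pointer are known in communication complexity [9] and in query models [3, 4]. Huseynzade [7] gives an exact deterministic tradeoff between rounds and queries for layered tables. Chung, Fehr, Huang, and Liao [5] bound the probability that parallel quantum queries find a hash chain longer than the number of rounds. These works concern a single chain and have no passive sample.

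**Concentration for adaptive strategies.** The coupling and the entropy bound (5.1) come from Marton's proof [8] of Talagrand's convex distance inequality [10]. Online forms of concentration and transport were developed in [6] and [2]. Arlotto, Gans, and Steele [1] bound the variance of an optimal policy by its mean in a class of Markov decision problems. Our use of the coupling depends on encoding answers by path tails, which gives the real and simulated runs the same set of possible answers.

## 7 Discussion and Open Problems

Once the passive sample is fixed, the law of the set of heads that get hit is beyond the learner's control. The learner controls only its start-up cost, and extra rounds reduce that cost by letting it work on fewer paths.

**Limitations and model boundaries.** Our results concern a uniform permutation, forward queries, and starts chosen by the learner. They leave the following questions open.

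1. *The critical window.* Theorem 5.1 bounds the width of the transition in $m$ by $O(k\sqrt V)$. We do not identify the limiting success probability inside it, or at $q=(1+o(1))Q$.
2. *Exceptional scales.* Our sample thresholds omit $m=\Theta(b^j/N^{j-1})$ with $j\ge2$ and $m=o(N)$. They also omit integer limits of $rm/b$ not covered by Theorem 3.1, and lists of size $(1-o(1))N$. In the first two cases the list threshold is still given by Theorem 5.2, but $\Phi$ can be nearly constant over a wide range of $p$.
3. *Growing depth.* When $k\to\infty$, the value $V$ is determined by the dynamic program in the proof of Theorem 5.1. We have not shown that (5.2) still evaluates it, and we do not give a sample threshold in this regime.

## Appendix A Counting Orbit Segments

**Lemma A.1 (Orbit counts).** *Fix $k$. Let $\sigma$ be a uniform permutation of $[n]$, and let $\mathcal A\subseteq[n]^{k+1}$. Put*
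$$
Z=|\{i:(i,\sigma(i),\dots,\sigma^k(i))\in\mathcal A\}|,\qquad\lambda=|\mathcal A|/n^k .
$$
*Then $\mathbb E|Z-\lambda|=O(1+\sqrt\lambda)$, with a constant depending only on $k$.*

*Proof.* Both $Z$ and $\lambda$ are at most $n$, so we may assume $n\ge4k$. Let $\mathcal A^\circ$ consist of the tuples in $\mathcal A$ with distinct entries. Let $Z^\circ$ be the corresponding count, with mean $\lambda^\circ=|\mathcal A^\circ|/(n)_k$.

The difference $Z-Z^\circ$ is at most the number of points on cycles of length at most $k$, which has mean $k$. Also $|\mathcal A\setminus\mathcal A^\circ|=O(n^k)$ and $(n)_k=n^k(1-O(1/n))$. Since $\lambda\le n$, we get $\lambda^\circ=\lambda+O(1)$.

An orbit segment shares a point with at most $2k+1$ segments, including itself. Two disjoint tuples in $\mathcal A^\circ$ occur together with probability $1/(n)_{2k}$. Therefore
$$
\mathbb E(Z^\circ)^2\le(2k+1)\lambda^\circ+(\lambda^\circ)^2\frac{(n)_k^2}{(n)_{2k}}=(\lambda^\circ)^2+O(\lambda^\circ),
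$$
where we used $\lambda^\circ\le n$. So $\operatorname{Var}Z^\circ=O(\lambda^\circ)$, and the claim follows from Cauchy–Schwarz and the triangle inequality. ∎
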